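# Optimal Inapproximability of Language Size for Restricted Regular Expressions

Claude

*Autonomous unpublished manuscript*

**Abstract** Freydenberger and Kötzing gave a fast algorithm that generalizes a finite sample to an inclusion-minimal *single-occurrence regular expression* (SORE). We ask whether an efficient algorithm can also keep the number of generated words close to the minimum.

Let $n$ be the size of the alphabet, which is part of the input, and let $s$ be the size of the largest strongly connected component in the single-occurrence automaton of the sample. Their algorithm achieves exponential growth rate at most $s$. For every fixed $0<\eta<1$, we prove that it is NP-hard to tell whether the sample is contained in a SORE of growth rate $1+o(1)$, or only in SOREs of growth rate at least $(1-\eta)s$. This holds even if $s\ge n/35$. Unless P = NP, the best polynomial-time approximation ratio is therefore $\Theta(n)$, which the expression that accepts everything already attains.

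For every fixed $k$, we prove a gap of the same order for expressions with at most $k$ occurrences of each letter, deterministic or not.

**Keywords** learning from positive data, single-occurrence regular expression, $k$-occurrence regular expression, language size, hardness of approximation

## 1 Introduction

This paper examines the limits of the approach to XML schema inference taken by Freydenberger and Kötzing [10]. The task is to find, for a finite set $S$ of words over $n$ letters, a concise regular expression that generates $S$ and as little else as possible. Bex et al. [4,5] enforce conciseness by allowing each letter to occur at most $k$ times. Such expressions are called $k$-OREs, and SOREs if $k=1$.

There are two natural readings of "as little as possible". The first counts words. The algorithm $\mathtt{RWR}^2_\ell$ from [5] compares candidates by their number of words of length at most $2n$, and `iDREGEX` [4] also offers a language size measure for choosing between expressions. The second reading asks for a *descriptive* expression, one whose language is inclusion-minimal within the class. The algorithm `Soa2Sore` from [10] finds a descriptive SORE in polynomial time, and [10] shows that $\mathtt{RWR}^2_\ell$ can fail to do so. Table 2 of that paper compares candidates both by word count and by exponential growth rate.

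A sample can have exponentially many descriptive SOREs [10, Proposition 18], and we shall see that their growth rates can be as far apart as $1+o(1)$ and $n-o(n)$. One would thus like to improve `Soa2Sore` so that it picks a good one, at least approximately.

Our main result is that no such improvement exists in the worst case, unless P = NP. The algorithms of [10] start from an automaton and preserve its strongly connected components. If the largest component has $s$ states, their output has growth rate at most $s$. We show that it is NP-hard to get below $(1-\eta)s$, even when growth rate $1+o(1)$ is possible and $s$ is linear in $n$. The theorem holds for every fixed $k$, provided that the output obeys the same bound $k$ as the optimum. It also holds for the number of words up to any length $\ell\ge n$. Table 1 summarizes the situation.

| Output class | Input | Growth rate achievable in linear time | NP-hard to distinguish |
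|---|---|---|---|
| CHARE | SOA | $s$, which is optimal | – |
| SORE | SOA of a sample | $\le s$ | $1+o(1)$ from $(1-\eta)s$, with $s\ge n/35$ |
| $k$-ORE, fixed $k\ge2$ | deterministic $k$-OA | $\le s$ | $1+o(1)$ from $(1-\eta)s$, with $s=\Omega(n)$ |

**Table 1** Summary of the results; the classes are defined in Section 2. In the last row, the expression of growth rate at most $s$ need not be deterministic. The lower bound applies whether or not determinism is required.

The closest earlier result that we know is due to Bordais and Neider [6]. They prove that exactly minimizing the number of accepted words of bounded length is NP-hard for DFAs with a given number of states that accept a sample. Hardness of exact optimization from positive data is also known for longest descriptive patterns [1] and for restricted expressions with interleaving [14]. Lower bounds such as [2,15] use negative as well as positive examples. To our knowledge, not even exact minimization of language size was known to be hard for SOREs.

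Section 2 contains the definitions, and Section 3 determines what the algorithms of [10] achieve. Sections 4 and 5 prove the lower bounds for SOREs and for $k$-OREs. Section 6 derives the consequences for algorithms, including a nearly tight time bound under the Exponential Time Hypothesis. Section 7 closes with two questions.

## 2 Preliminaries

We write $\varepsilon$ for the empty word. Logarithms are to base 2. Every sample is assumed to contain a non-empty word.

### 2.1 Expressions and Automata

Regular expressions are built from letters and $\varepsilon$ using $\mid$, concatenation, $?$ and $^+$. We abbreviate $\alpha^+?$ by $\alpha^*$. We omit $\emptyset$, since it can be eliminated from any expression for a non-empty language without adding occurrences of letters. For a finite set $X$ of words, $[X]$ denotes the alternation of its elements, with $[X]:=\varepsilon$ if $X$ is empty. An expression *contains* a set of words if its language does.

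A *$k$-ORE* is an expression in which no letter occurs more than $k$ times, and a *SORE* is a 1-ORE. A *chain regular expression* (CHARE) is a SORE that concatenates factors of the forms $[X]$, $[X]?$, $[X]^+$ and $[X]^*$, where each $X$ is a set of letters.

**Definition 1** A *$k$-occurrence automaton* ($k$-OA) $A$ is a finite directed graph with a source $\mathtt{src}$ and a sink $\mathtt{snk}$, in which every vertex lies on a walk from $\mathtt{src}$ to $\mathtt{snk}$. The other vertices are the *states*. Each state is labeled with a letter, and no letter labels more than $k$ states. A *run* is a walk from $\mathtt{src}$ to $\mathtt{snk}$, and $\mathcal L(A)$ is the set of label sequences of runs. The automaton is *deterministic* if no vertex has two successors with the same label. A *SOA* is a 1-OA.

A *component* is a maximal set of mutually reachable states. It is *looped* if it contains a cycle, possibly a self-loop. A state of a component $K$ is an *entry* if it has a predecessor outside $K$, and an *exit* if it has a successor outside $K$. These outside vertices may be $\mathtt{src}$ or $\mathtt{snk}$. We write $s(A)$ for the largest size of a component.

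For a language $L$, the automaton $\mathrm{SOA}(L)$ has the letters of $L$ as states, and exactly the edges needed to give every word of $L$ a run.

The *position automaton* $G(\alpha)$ of an expression $\alpha$ is obtained by marking all occurrences of letters so that they become distinct, taking the SOA of the resulting language, and removing the marks from the labels. It accepts $\mathcal L(\alpha)$; see [10, Lemma 9 and Section 6.1]. We call $\alpha$ *deterministic* if $G(\alpha)$ is deterministic. If a SORE $\alpha$ contains $S$, then $\mathrm{SOA}(S)$ is a subgraph of $G(\alpha)$, so $\alpha$ also contains $\mathcal L(\mathrm{SOA}(S))$.

Our lower bounds use only one structural property of position automata. It is part of the characterization by Caron and Ziadi [8], which builds on Brüggemann-Klein and Wood [7]. We include a proof for completeness.

**Lemma 2** *In a looped component of $G(\alpha)$, every exit has an edge to every entry.*

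*Proof.* We may assume that $\alpha$ is a SORE. The maximal subexpressions of the form $\beta^+$ occupy disjoint intervals of $\alpha$. An edge between states that does not stay within one of these intervals stems from a concatenation, and so leads from left to right. The letters within one interval are mutually reachable. Hence a looped component $K$ is the set of letters of a maximal subexpression $\beta^+$.

This subexpression lies under no further iteration. So if a word of $\mathcal L(\alpha)$ has letters from $K$, they form a single factor, which belongs to $\mathcal L(\beta^+)$. Every exit therefore ends a word of $\mathcal L(\beta^+)$, and every entry begins one. The concatenation of these two words is again in $\mathcal L(\beta^+)$, and is thus a factor of a word of $\mathcal L(\alpha)$. □

### 2.2 Language Size

**Definition 3** Let $N_\ell(\alpha)$ be the number of words of length at most $\ell$ in $\mathcal L(\alpha)$. The *growth rate* of $\alpha$ is $\rho(\alpha):=\limsup_{\ell\to\infty}N_\ell(\alpha)^{1/\ell}$.

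Over an alphabet $\Sigma$ of $n$ letters we have $1\le\rho(\alpha)\le n$, and $\rho([\Sigma]^*)=n$.

For fixed $k$, both measures can be evaluated efficiently. The subset construction turns a $k$-OA over $n$ letters into a DFA with at most $2^kn+1$ states. Dynamic programming then gives $N_\ell$ in time polynomial in $n$ and $\ell$. The growth rate is the maximum of 1 and the spectral radius of the trimmed DFA, and it can be compared with a rational number in polynomial time.

**Definition 4** An instance of $\mathrm{Gap}(k,c,\eta)$ consists of a deterministic $k$-OA $A$ over $n$ letters with $s(A)\ge cn$, and a finite sample $S\subseteq\mathcal L(A)$ that uses all $n$ letters. The task is to distinguish the following cases.

- **(Y)** Some deterministic $k$-ORE $\alpha$ contains $\mathcal L(A)$ and satisfies $N_\ell(\alpha)\le 2^{\ell/n^{1-\eta}}$ for all $\ell\ge n$.
- **(N)** Every $k$-ORE $\gamma$ that contains $S$ satisfies $N_\ell(\gamma)\ge((1-\eta)s(A))^\ell$ for all $\ell\ge n$.

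Hardness of this problem covers both kinds of input (samples and automata) and both kinds of output (deterministic and arbitrary $k$-OREs).

## 3 Language Size versus Soa2Chare and Soa2Sore

We begin with the upper bound that the later sections match.

**Proposition 5** *Given a $k$-OA $A$, one can compute in linear time a $k$-ORE of growth rate at most $s(A)$ that contains $\mathcal L(A)$. The outputs of `Soa2Chare`, `Soa2Sore` and `Koa2Kore` from [10] obey the same bound on the growth rate. If $A$ is a SOA, the least growth rate of a CHARE containing $\mathcal L(A)$ is exactly $s(A)$.*

*Proof.* Let $\gamma$ be an expression such that $G(\gamma)$ has $r$ components. A run is determined by the number of steps it spends in each component, together with a choice among at most $s(G(\gamma))$ states per step. Hence $N_\ell(\gamma)\le(\ell+1)^r s(G(\gamma))^\ell$, and $\rho(\gamma)\le s(G(\gamma))$.

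For the first claim, take $[X_1]^*\cdots[X_q]^*$, where $X_1,\dots,X_q$ are the label sets of the components of $A$ in topological order. If $A$ is a SOA, this is a CHARE. The three algorithms preserve components [10, Corollary 24, Theorem 27 and Section 6.1], which gives the second claim.

Finally, let $A$ be a SOA with $s(A)\ge2$, and let $\gamma$ be a CHARE containing $\mathcal L(A)$. A largest component of $A$ lies within one iterated factor of $\gamma$, so $\rho(\gamma)\ge s(A)$. For $s(A)=1$ this inequality is trivial. □

**Remark 6** We use only that these algorithms preserve components, and not that their output is descriptive. In fact, `Soa2Chare` as stated in the manuscript of [10] is not always descriptive. On $\{aac,b\}$ it returns $a^*\,b?\,c?$, although the CHARE $a^*(b\mid c)$ contains the sample and has a strictly smaller language.

Among SOREs, growth rate $s(A)$ can be very far from the optimum.

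**Example 7** Split an alphabet of $n$ letters into two repetition-free words $u,v$ of length $D=\lceil\sqrt n\rceil$ and a set $W$ of $n-2D$ letters. Let $S=\{uw,\ vwv\mid w\in W\}$.

In $\mathrm{SOA}(S)$, the letters of $v$ and $W$ form a component, and every $w\in W$ is both an entry and an exit. `Soa2Sore` keeps this component. By Lemma 2, its output allows all words over $W$ as factors, and so has growth rate at least $n-2D$.

The SORE $((u\mid v)[W]?)^+$ also contains $S$. Each of its iterations reads at least $D$ letters and has at most $2n$ choices. Its growth rate is therefore at most $(2n)^{1/D}=1+o(1)$. As there are only finitely many SORE languages over the alphabet, its language includes that of a descriptive SORE.

The better expression pulls $u$ into the loop, although $u$ lies on no cycle of $\mathrm{SOA}(S)$. Deciding what to pull into a loop will be the source of hardness. First we show that the bound in case (Y) is close to the smallest for which hardness is possible.

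**Proposition 8** *A SORE over $n$ letters has growth rate either $1$ or at least $2^{1/n}$. Given a SOA $A$, one can decide in linear time whether a SORE of growth rate $1$ contains $\mathcal L(A)$.*

*Proof.* Let $\gamma$ be a SORE. If all looped components of $G(\gamma)$ are simple cycles, the number of runs grows polynomially and $\rho(\gamma)=1$. Otherwise some state has two successors in its own component. It then lies on two cycles of length at most $n$ that continue with different letters, so $\rho(\gamma)\ge2^{1/n}$.

Suppose that $\rho(\gamma)=1$ and that $\gamma$ contains $\mathcal L(A)$. Every looped component of $A$ must then be one of the simple cycles of $G(\gamma)$. By Lemma 2, it has exactly one entry and one exit, and the exit precedes the entry on the cycle.

This condition on $A$ can be checked in linear time, and it is also sufficient. Take $v^*$ for each looped component, where $v$ is the cycle read from its entry, and take $a?$ for each other state $a$. Concatenating these factors in topological order gives the required SORE. □

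## 4 Small SORE Languages

In this section we prove the first of the two main theorems.

**Theorem 9** *For every $0<\eta<1$, the problem $\mathrm{Gap}(1,1/35,\eta)$ is NP-hard, even on instances with $A=\mathrm{SOA}(S)$.*

### 4.1 The Construction

Let $g\ge1$ be a fixed integer, and let $\varphi$ be a CNF formula with $m$ clauses of three literals each. We call $\varphi$ *$g$-far* if every assignment falsifies at least $m/g$ clauses. Håstad [11] proved that, for every $\delta>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which at most a fraction $7/8+\delta$ of the clauses can be satisfied. In particular, it is NP-hard to distinguish satisfiable from 9-far formulas. By repeating the list of clauses, we may assume that $m$ exceeds any given constant.

We first translate $\varphi$ into weighted constraints. The *left variables* are the variables that occur in $\varphi$. The *right variables* are new variables $t$ and $y_j,y'_j$ for $1\le j\le m$. A *constraint* is a tuple $(p,p';q,q')$, where $p,p'$ are left variables or constants $0,1$, and $q,q'$ are right variables or constants. A Boolean assignment *satisfies* it if
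$$p=p'\quad\text{or}\quad q=q'.$$

Write clause $j$ as $(x_{j1}=b_{j1})\vee(x_{j2}=b_{j2})\vee(x_{j3}=b_{j3})$, with $b_{ji}\in\{0,1\}$. It contributes the three constraints
$$(x_{j1},b_{j1};\,0,y_j),\qquad(x_{j2},b_{j2};\,y_j,y'_j),\qquad(x_{j3},b_{j3};\,y'_j,t),$$
each of weight $g$. We add the *anchor* $(0,1;\,t,1)$, of weight $m$.

**Lemma 10** *If $\varphi$ is satisfiable, some assignment satisfies all constraints. If $\varphi$ is $g$-far, every assignment violates constraints of total weight at least $m$.*

*Proof.* Extend a satisfying assignment by $t=1$. For each clause $j$, choose a true literal, and set $(y_j,y'_j)$ to $(1,1)$, $(0,1)$ or $(0,0)$ according to whether it is the first, second or third. This satisfies all constraints.

For the second claim, an assignment with $t=0$ violates the anchor. If $t=1$, each falsified clause $j$ has a violated constraint, as otherwise $0=y_j=y'_j=t$. □

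Let $D\ge2$ be an integer parameter, and put $H:=mD$. Each variable $v$, and also the constant $v=1$, receives a *block* $\langle v\rangle$. This is a word of $D$ distinct new letters, which begins with $\mathrm{first}(v)$ and ends with $\mathrm{last}(v)$. For the constant $0$ we set $\langle0\rangle=\mathrm{first}(0)=\mathrm{last}(0)=\varepsilon$.

A constraint $\chi$ of weight $\omega$ receives a set $W_\chi$ of $\omega D$ new letters. Let $W$ be the union of these sets. The sample is
$$S_1:=\{\langle p\rangle w\langle q\rangle,\ \langle p'\rangle w\langle q'\rangle\ \mid\ \chi=(p,p';q,q')\text{ is a constraint},\ w\in W_\chi\},$$
and $A_1:=\mathrm{SOA}(S_1)$.

We have $|W|=(3g+1)H$, and there are at most $5m+2\le7m$ blocks. In $A_1$, blocks of left variables are entered only from $\mathtt{src}$, and blocks of right variables lead only to $\mathtt{snk}$. Letters of clause constraints lead only to blocks of right variables or to $\mathtt{snk}$. Thus the only looped component consists of the letters of $\langle1\rangle$ and of the anchor. For the alphabet size $n$ we obtain
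$$H\le n\le(3g+8)H,\qquad s(A_1)=H+D.\tag{1}$$

The intended meaning is that a variable is true if its block lies in the same loop as $\langle1\rangle$. We illustrate this before giving the proof.

**Example 11** The constraint $(x,1;0,y)$ yields the words $\langle x\rangle w$ and $\langle1\rangle w\langle y\rangle$. It is violated only by $x=0$, $y=1$. In that case $w$ lies between two blocks of the loop, so it belongs to the loop. It is also entered from outside, through $\langle x\rangle$, and it leads to the sink. By Lemma 2, all such letters $w$ can then follow each other freely.

If $x=1$, we can instead require a block before $w$ within each iteration. If $y=0$, we can place $w$ behind the loop.

### 4.2 Proof of Theorem 9

**Lemma 12** *If $\varphi$ is satisfiable, some SORE $\alpha_1$ contains $\mathcal L(A_1)$ and satisfies $N_\ell(\alpha_1)\le n^{5+3\ell/D}$ for all $\ell$.*

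*Proof.* Fix an assignment that satisfies all constraints. Let $T$ consist of $\langle1\rangle$ and the blocks of the true variables. Let $F_L$ and $F_R$ consist of the blocks of the false left and false right variables, respectively.

We partition $W$ into sets $P_0,P_1,Q_0,Q_1$. The letters of a constraint $(p,p';q,q')$ go to $P_b$ if $p$ and $p'$ both have value $b$. Otherwise $q$ and $q'$ have a common value $b$, and the letters go to $Q_b$. Define the SORE
$$\alpha_1:=[F_L]?\ [P_0]?\ \big([Q_1]?\ [T]\ [P_1]?\big)^*\ [Q_0]?\ [F_R]?.$$

Consider a sample word $\langle p\rangle w\langle q\rangle$; the primed words are treated in the same way.

- If $w\in P_0$, then $\langle p\rangle w$ is read before the star.
- If $w\in P_1$, then $\langle p\rangle w$ is one iteration.
- If $w\in Q_0$, then $w\langle q\rangle$ is read after the star.
- If $w\in Q_1$, then $w\langle q\rangle$ is one iteration.

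In the first two cases, $\langle q\rangle$ is empty, or a subsequent iteration, or an element of $F_R$. In the last two cases, $\langle p\rangle$ is empty, or a preceding iteration, or an element of $F_L$. So $\alpha_1$ contains $S_1$, and hence $\mathcal L(A_1)$.

Each of the seven bracketed factors generates at most $n$ words, and every iteration reads at least $D$ letters. Therefore
$$N_\ell(\alpha_1)\le n^4\sum_{0\le i\le\ell/D}n^{3i}\le n^{5+3\ell/D}.\qquad\square$$

**Lemma 13** *If $\varphi$ is $g$-far, every SORE $\gamma$ that contains $S_1$ satisfies $N_\ell(\gamma)\ge H^{\ell-2D}$ for all $\ell>2D$.*

*Proof.* The automaton $A_1$ is a subgraph of $G(\gamma)$. Hence the letters of $\langle1\rangle$ lie in one looped component $K$ of $G(\gamma)$. Make a left variable $x$ true iff $\mathrm{last}(x)\in K$, and a right variable $y$ true iff $\mathrm{first}(y)\in K$. Let $U$ be the union of the sets $W_\chi$ over all violated constraints $\chi$. By Lemma 10, $|U|\ge H$.

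Let $w\in U$ belong to $(p,p';q,q')$. One of $p,p'$ has value 1, which gives $w$ a predecessor in $K$. The other has value 0, which gives $w$ a predecessor outside $K$, namely the last letter of a block or $\mathtt{src}$. Likewise, $w$ has a successor in $K$ and a successor outside $K$. It follows that $w\in K$, and that $w$ is both an entry and an exit.

By Lemma 2, every word $v\in U^{\ell-2D}$ labels a walk. Using sample words for its first and last letter, we extend this walk to a run by adding at most one block at each end. Deleting the block letters recovers $v$, so the resulting words are distinct. □

We state the final estimate with some slack, so that it can be reused in Section 5.

**Lemma 14** *Fix $k$, $C$ and $0<\eta<1$. Let $D=m^{\lceil2/\eta\rceil}$ and $H\le n\le CH$. If $m$ is sufficiently large, then for all $\ell\ge n$,*
$$n^{4k+2+3\ell/D}\le2^{\ell/n^{1-\eta}}\qquad\text{and}\qquad H^{\ell-2D-4k}\ge\big((1-\eta)(H+D)\big)^\ell.$$

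*Proof.* From $n\ge D$ we get $m\le n^{\eta/2}$, and so $D\ge n/(Cm)\ge n^{1-\eta/2}/C$. Since $\ell\ge D$, the logarithm of the first left-hand side is at most $(4k+5)C\ell\log n/n^{1-\eta/2}$. For large $n$, this is at most $\ell/n^{1-\eta}$.

Since $\ell\ge mD$ and $D\ge2$, the second left-hand side is at least $\big(H^{1-(2+2k)/m}\big)^\ell$. As $\log H=O(\log m)$, the base is $(1-o(1))H$, while $H+D=(1+1/m)H$. □

*Proof of Theorem 9.* Take $g=9$ and $D$ as in Lemma 14. Then $A_1$ and $S_1$ can be computed in polynomial time, and $s(A_1)\ge n/35$ by (1). By Lemmas 12 to 14, satisfiable formulas lead to case (Y), and 9-far formulas lead to case (N). □

## 5 More Than One Occurrence

A second occurrence defeats the sample $S_1$. If $B$ is the set of all blocks, the deterministic 2-ORE
$$[W]?\,([B]\,[W]?)^*\tag{2}$$
contains $S_1$ and has growth rate at most $n^{2/D}$, whether or not $\varphi$ is satisfiable. We now extend the sample so that an expression with a small language has no occurrences to spare.

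**Theorem 15** *Let $k\ge2$ and $c_k:=1/(35+3\cdot2^{k-1}k^4)$. For every $0<\eta<1$, the problem $\mathrm{Gap}(k,c_k,\eta)$ is NP-hard.*

### 5.1 The Construction

The *core* of a word $u=\langle p\rangle w\langle q\rangle\in S_1$ is
$$\kappa(u):=\mathrm{last}(p)\,w\,\mathrm{first}(q).$$
It has at most three letters, and they are distinct because $D\ge2$. Let $Z$ be a set of $3\cdot2^{k-1}k^4H$ new letters, called *separators*. Define
$$S_k:=Z^k\ \cup\ \{(\kappa(u)\,z)^{k-1}u\ \mid\ u\in S_1,\ z\in Z\}.$$
The words of $Z^k$ will prevent any one component from holding many separators. The prefix $(\kappa(u)z)^{k-1}$ then uses up $k-1$ occurrences of each letter of the core.

Let $E$ and $I$ be the sets of last and first letters of blocks, respectively, and define the SORE
$$\beta:=[E]?\,[W]?\,[I]?\,[Z].$$
The automaton $A_k$ is a chain of $k-1$ copies of $G(\beta)$, followed by $\mathrm{SOA}(S_1\cup Z)$. The inner sources and sinks are removed, and the separator states of each copy of $G(\beta)$ are joined to the successors of the next source. Thus
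$$S_k\subseteq\mathcal L(A_k)=\mathcal L(\beta)^{k-1}\,(\mathcal L(A_1)\cup Z).$$

Each of the $k$ parts is a SOA, and all successor states of any vertex lie in a single part. So $A_k$ is a deterministic $k$-OA. Its only looped component is that of $A_1$. From now on, $n$ denotes the size of the enlarged alphabet, so that
$$H\le n\le(3g+8+3\cdot2^{k-1}k^4)H,\qquad s(A_k)=H+D.\tag{3}$$

### 5.2 Proof of Theorem 15

**Lemma 16** *If $\varphi$ is satisfiable, some deterministic $k$-ORE $\alpha_k$ contains $\mathcal L(A_k)$ and satisfies $N_\ell(\alpha_k)\le n^{4k+2+3\ell/D}$ for all $\ell$.*

*Proof.* Let $\alpha_k$ consist of $k-1$ copies of $\beta$ followed by $(\alpha_1\mid[Z])$, with $\alpha_1$ from Lemma 12. It contains $\mathcal L(A_k)$, and it is deterministic for the same reason as $A_k$. Since $|\mathcal L(\beta)|\le n^4$, we have $N_\ell(\alpha_k)\le n^{4(k-1)}(n^{5+3\ell/D}+n)$, which gives the bound. □

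The next lemma controls the separators. Its proof is a counting version of the familiar greedy search for a missing subsequence (cf. Hébrard [12]).

**Lemma 17** *Let $\gamma$ be a $k$-ORE, and let $Y$ be a set of $2^{k-1}k^3H$ letters with $Y^k\subseteq\mathcal L(\gamma)$. If a component $K$ of $G(\gamma)$ has a state for every letter of $Y$, then $N_\ell(\gamma)\ge H^{\ell-k}$ for all $\ell\ge k$.*

*Proof.* List the states outside $K$ so that every component forms an interval and all edges between different components lead forward. Call this list $\Lambda_0$, and let $Y_0:=Y$. Every letter of $Y_0$ labels at most $k-1$ states of $\Lambda_0$.

For $i=1,\dots,k-1$, we construct a subset $Y_i\subseteq Y_{i-1}$ of half the size and a suffix $\Lambda_i$ of $\Lambda_{i-1}$ such that

- (a) every letter of $Y_i$ labels at most $k-1-i$ states of $\Lambda_i$;
- (b) every state of $\Lambda_{i-1}$ with a label in $Y_{i-1}\setminus Y_i$ belongs to $\Lambda_i$.

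To do so, order the letters of $Y_{i-1}$ by their earliest state in $\Lambda_{i-1}$, placing letters without such a state at the front. Let $Y_i$ be the first half. Obtain $\Lambda_i$ by deleting the shortest prefix of $\Lambda_{i-1}$ that includes the earliest state of every letter of $Y_i$ that has one. Each letter of $Y_i$ either loses a state or had none, which gives (a). No letter of the second half loses a state, which gives (b).

Put $B_i:=Y_{i-1}\setminus Y_i$ for $i<k$, and $B_k:=Y_{k-1}$. Each $B_i$ has at least $k^3H$ letters. Call a component *critical* if it is $K$, or if for some $i$ it has states both inside and outside $\Lambda_i$. A suffix splits at most one interval, so there are at most $k$ critical components. Each has at least two states and is therefore looped.

*Claim. Every run on a word of $B_1B_2\cdots B_k$ visits a critical component.*

*Proof of the Claim.* Suppose that a run does not. It starts in $\Lambda_0$, and once it is in some $\Lambda_i$, all its later states are in $\Lambda_i$. By (b) and induction, its $i$th state lies in $\Lambda_i$ for every $i<k$. Its last state therefore lies in $\Lambda_{k-1}$ and has a label in $Y_{k-1}$. This contradicts (a). □ (Claim)

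Every word of $B_1\cdots B_k$ is in $\mathcal L(\gamma)$. For each of them, fix a run and a critical component $K'$ that the run visits. The visit occupies an interval $[i,j]$ of positions in the word. There are at most $k^3$ triples $(K',i,j)$, so one triple is shared by at least a fraction $1/k^3$ of the words.

Let $M$ be the set of factors that these words have in positions $i$ to $j$, and let $r:=j-i+1$. Then
$$|M|\ge|B_i|\cdots|B_j|/k^3\ge H^r.$$
Every word of $M$ labels a walk in $K'$ from an entry to an exit. By Lemma 2, any $d\ge1$ of these walks can be concatenated. We complete the result to a run with the $i-1$ states that preceded the first walk and the $k-j$ states that followed the last. This yields at least $H^{rd}$ distinct words of length $k-r+rd$. For the largest $d$ with $k-r+rd\le\ell$, we have $rd>\ell-k$. □

**Lemma 18** *If $\varphi$ is $g$-far, every $k$-ORE $\gamma$ that contains $S_k$ satisfies $N_\ell(\gamma)\ge H^{\ell-2D-4k}$ for all $\ell>2D+4k$.*

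*Proof.* By Lemma 17, we may assume that every component of $G(\gamma)$ has states for fewer than $2^{k-1}k^3H=|Z|/(3k)$ separators.

Let $u\in S_1$. At most $3k$ states are labeled with letters of $\kappa(u)$. Hence some separator $z_u$ labels no state in any of their components. Fix a run $R_u$ on $(\kappa(u)z_u)^{k-1}u$.

*Claim. For every letter $a$ that occurs in a core, there is a state $\hat a$ such that, whenever $a$ occurs in $\kappa(u)$, the run $R_u$ reads every occurrence of $a$ in the final factor $u$ at $\hat a$.*

*Proof of the Claim.* Take the $k-1$ occurrences of $a$ in the prefix and any one occurrence in the final factor. Between any two of them stands $z_u$. If two were read in the same component, that component would contain a state labeled $z_u$. So they are read in $k$ different components, and these $k$ states are all the states labeled $a$. Each of them reaches the later ones and none of the earlier ones. The last is thus the unique state labeled $a$ from which no other state labeled $a$ is reachable. This description does not depend on $u$ or on the chosen occurrence. □ (Claim)

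Apply the Claim to an anchor word $u=\langle1\rangle w\langle1\rangle$. The letters $\mathrm{first}(1)$, $\mathrm{last}(1)$, $\mathrm{first}(1)$ occur in $u$ in this order, so $\widehat{\mathrm{first}(1)}$ and $\widehat{\mathrm{last}(1)}$ lie in one looped component $K$. Make a left variable $x$ true iff $\widehat{\mathrm{last}(x)}\in K$, and a right variable $y$ true iff $\widehat{\mathrm{first}(y)}\in K$. Let $U$ be the set of letters of the violated constraints. By Lemma 10, $|U|\ge H$.

Let $w\in U$ belong to $(p,p';q,q')$, and consider the runs $R_u$ for the two words $u\in S_1$ that contain $w$. One of $p,p'$ and one of $q,q'$ have value 1. They give $\hat w$ a predecessor and a successor in $K$, so $\hat w\in K$.

The other one of $p,p'$ has value 0. If it is a variable $x$, then $\widehat{\mathrm{last}(x)}$ is a predecessor of $\hat w$ outside $K$. If it is the constant 0, the corresponding run reaches $\hat w$ from a state labeled $z_u$, which lies outside $K$ by the choice of $z_u$. So $\hat w$ is an entry. The other one of $q,q'$ gives $\hat w$ a successor $\widehat{\mathrm{first}(y)}\notin K$ or the successor $\mathtt{snk}$. So $\hat w$ is also an exit.

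By Lemma 2, every $v\in U^{\ell-2D-4k}$ labels a walk through the states $\hat w$. We extend it to a run, using the beginning of a run $R_u$ for its first letter and the end of such a run for its last letter. This adds at most $4(k-1)+2D$ letters. In the resulting word, $v$ is the sequence of letters from $W$ after the last separator. The resulting words are therefore distinct. □

*Proof of Theorem 15.* Take $g=9$ and $D$ as in Lemma 14. Since $k$ is fixed, $A_k$ and $S_k$ can be computed in polynomial time. By (3), $s(A_k)\ge c_kn$. Lemmas 14, 16 and 18 show that satisfiable formulas lead to case (Y), and 9-far formulas lead to case (N). □

## 6 Consequences for Inference Algorithms

In this section, $k\ge1$ and $0<\eta<1$ are fixed, and $c_1:=1/35$.

**Corollary 19** *Assume P $\ne$ NP. No polynomial-time algorithm that turns a deterministic $k$-OA $A$ into a $k$-ORE containing $\mathcal L(A)$ approximates*

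1. *the least growth rate within a factor $(1-\eta)s(A)$, or*
2. *the least value of $N_{2n}$ within a factor $((1-\eta)s(A))^{2n}$.*

*This remains true if only inputs with large $n$ and $s(A)\ge c_kn$ are considered, and if the optimum is taken over deterministic $k$-OREs only. If the input is a finite sample $S$, the same factors are excluded with $c_kn$ in place of $s(A)$, and for $k=1$ also with $s(\mathrm{SOA}(S))$.*

*Proof.* Choose a rational $0<\eta'<\eta$, and run the algorithm on an instance of $\mathrm{Gap}(k,c_k,\eta')$ from Theorem 9 or 15. For large $n$ we have $(1-\eta)2^{1/n^{1-\eta'}}<1-\eta'$. In case (Y), the value of the output is thus below the bound that holds in case (N). By Section 2.2, this can be tested in polynomial time. □

The expression $[\Sigma]^*$ achieves the factors $n$ and $(n+1)^{2n}$. Unless P = NP, the best polynomial-time factors are therefore $\Theta(n)$ and $(\Theta(n))^{2n}$. In terms of $s(A)$, Proposition 5 shows that even the leading constant in the first item is optimal. For $k\ge2$, this last statement allows non-deterministic output.

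The hardness does not depend on long examples.

**Corollary 20** *Even for samples whose words have length at most $2\lceil3/\eta\rceil+4k$, it is NP-hard to distinguish whether some deterministic $k$-ORE of growth rate at most $n^\eta$ contains the sample, or every $k$-ORE containing it has growth rate at least $c_kn$.*

*Proof.* Use $S_k$ with $g=9$ and $D=\lceil3/\eta\rceil$. Its words have length at most $2D+4k$. By Lemmas 12, 13, 16 and 18, the growth rates in the two cases are at most $n^{3/D}$ and at least $H\ge c_kn$. □

Finally, we consider superpolynomial time. Every $k$-ORE can be simplified to length $O(kn)$ by the rewriting rules in [4, proof of Theorem 3.1]. Exhaustive search therefore finds an optimal $k$-ORE in time $2^{O(n\log n)}$, times a polynomial in the size of the sample. Under the Exponential Time Hypothesis (ETH), every approximation within a factor $o(n)$ needs the same exponent up to logarithmic factors.

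**Theorem 21** *Assume ETH. There are constants $a,c>0$, depending only on $k$, such that no algorithm with running time $2^{n/\log^an}$, times a polynomial in the size of the sample, distinguishes the following cases: some deterministic $k$-ORE of growth rate at most $1+\eta$ contains the sample, or every $k$-ORE containing it has growth rate at least $cn$.*

*Proof.* Under ETH, satisfiability of 3-CNF formulas with $\mu$ clauses cannot be decided in time $2^{o(\mu)}$ [13]. By the quasi-linear PCP theorem of Dinur [9], which builds on Ben-Sasson and Sudan [3], there are a constant $g$ and a polynomial-time reduction to 3-CNF formulas with $m\le\mu\log^{O(1)}\mu$ clauses that preserves satisfiability and maps unsatisfiable formulas to $g$-far ones. By repeating clauses, we may assume $m\ge\mu$.

Construct $S_k$ with $D=\lceil\log^2m\rceil$. By (1) and (3), $n=\Theta(mD)$. By Lemmas 12, 13, 16 and 18, the growth rates in the two cases are at most $n^{3/D}=1+o(1)$ and at least $H=\Omega(n)$. The sample has polynomial size, and $n/\log^an=o(\mu)$ for a sufficiently large constant $a$. □

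## 7 Conclusions and Further Work

For SOREs, inclusion-minimality and small language size behave very differently. The first can be achieved in polynomial time [10]. For the second, unless P = NP, no polynomial-time algorithm improves the worst-case guarantee $s$ by a constant factor, although a CHARE already attains it. The size-guided heuristics of [4,5] may work well on real schemas, but any polynomial-time version with fixed $k$ is subject to Corollary 19.

Our reductions need the learner and the optimum to have the same number of occurrences, as expression (2) shows. This suggests a possible way around the lower bound.

**Question 1** *Is there a constant $k$ and a polynomial-time algorithm that, given a sample, finds a $k$-ORE containing it whose growth rate is within a factor $n^{o(1)}$ of that of the best SORE?*

Proposition 18 of [10] considers a further measure, the number of edges that have to be added to $\mathrm{SOA}(S)$. Our construction gives no gap for it, since the SORE of Lemma 12 can have quadratically many edges.

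**Question 2** *How well can one approximate the least number of edges of $G(\alpha)$ over all SOREs $\alpha$ that contain a given sample?*
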